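# DISTANCES WHOSE NEIGHBOURHOODS ARE BELIEF FUNCTIONS: LINES, CIRCLES AND ODDS RATIOS

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a finite space, every neighbourhood for the Kolmogorov distance is the credal set of a belief function, but this distance requires an order on the space. We ask whether the order can be avoided. We prove that a distance induced by a norm has this property if and only if it is a weighted Kolmogorov distance for some linear order or a weighted Kuiper distance for some cyclic order. We then consider the length distances obtained when the norm varies continuously with the probability. If the space has at least four elements and the dual norms of events vary real-analytically, there are exactly three solutions: Kolmogorov distances with variable weights, weighted Kuiper distances, and multiples of the distance underlying the constant odds ratio model on events. Within this class, only the last is invariant under relabelling.

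**Keywords:** Neighbourhood models, belief functions, complete monotonicity, Kolmogorov distance, Kuiper distance, constant odds ratio.

## 1. Introduction and preliminary notions

Montes, Miranda and Destercke [8, 9] compare the neighbourhoods induced by seven distorting functions. Their Tables 2 and 3 in [9] show that just two of these are both symmetric and completely monotone. One is the Kolmogorov distance, which needs an ordered space. The other is the constant odds ratio (COR) model on events, which does not come from a norm. We show that these two restrictions are not accidental.

We work with the following elements:

- A space $\mathcal X$ with $n\ge2$ elements, the set $\mathbb P$ of probability measures on it, and the subset $\mathbb P^*$ of those with full support. We write $p_x=P(\{x\})$, $e_x$ for the unit mass at $x$, and $V$ for the signed measures of total mass zero.
- A norm $\|\cdot\|_P$ on $V$ for each $P\in\mathbb P^*$, with $(P,v)\mapsto\|v\|_P$ continuous. The *speed* of an event $A$ is $g_P(A)=\max\{v(A):\|v\|_P\le1\}$.
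- The associated *length distance* $d(P,Q)$, which is the infimum of $\int\|\dot R(s)\|_{R(s)}\,ds$ over the Lipschitz curves in $\mathbb P^*$ from $P$ to $Q$. We call $d$ *analytic* when $P\mapsto g_P(A)$ is real-analytic on $\mathbb P^*$ for every $A$.

A constant norm gives the analytic distance $d(P,Q)=\|P-Q\|$. This covers the total variation, Kolmogorov and $L_1$ distances of [9]. Variable norms cover the Fisher–Rao distance and, after a change of radius, both versions of the COR model.

Put $B^\delta_d(P_0)=\{P\in\mathbb P^*:d(P,P_0)\le\delta\}$, and let $\underline P(A)$ be the infimum of $P(A)$ on this ball. The credal set of $\underline P$ is $\mathcal M(\underline P)=\{P\in\mathbb P:P(A)\ge\underline P(A)\ \forall A\}$. For a set function $\mu$ and disjoint events $A,S$, write
$$\Delta_S\mu(A)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\mu(A\cup T).$$
If $\underline P$ is $k$-monotone, then $\Delta_S\underline P(A)\ge0$ for $2\le|S|\le k$. It is completely monotone, or a *belief function*, exactly when all the masses $m(S)=\Delta_S\underline P(\emptyset)$ are non-negative.

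**Definition 1.** *The distance $d$ is $k$-monotone (respectively, completely monotone) if, for every $P_0\in\mathbb P^*$ and $\delta>0$, the lower probability $\underline P$ is $k$-monotone (respectively, completely monotone) and $B^\delta_d(P_0)=\mathcal M(\underline P)\cap\mathbb P^*$.*

The last equality says that the ball is determined by its lower probability. For a norm, it means that the usual closed ball in $\mathbb P$ equals $\mathcal M(\underline P)$.

We shall use two known facts:

- If $\mu$ is 2-monotone and $\mu(\emptyset)=0$, the extreme points of $\{v:v\ge\mu,\ v(\mathcal X)=\mu(\mathcal X)\}$ are the measures that agree with $\mu$ on the initial segments of some ordering of $\mathcal X$ [10].
- The credal set of a p-box is the credal set of a belief function [3, 5, 12].

Earlier work settles complete monotonicity for particular distances [7, 8, 9], or for transformations $f(P_0)$ of a probability measure [1]. The density ratio neighbourhoods have been characterised by a different property, invariance under updating and marginalisation [13]. Conditions on the distance for complete monotonicity are left open in [9, Sec. 6], where they are expected to be artificial. We know of no previous classification of this kind.

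Section 2 attaches a weighted graph to every 3-monotone distance. Section 3 classifies the norms, for every $n$ (Theorem 5). Section 4 classifies the analytic length distances, for $n\ge4$ (Theorem 11). Section 5 compares the models. All proofs are in Appendix A.

## 2. Distortion models based on a weighted graph

Consider weights $w_{xy}=w_{yx}\ge0$ on the pairs of distinct elements of $\mathcal X$. Their *graph* has as edges the pairs of positive weight, and their *cut function* is $c_w(A)=\sum_{x\in A,\,y\notin A}w_{xy}$. When the graph is connected, we define the *graph norm*
$$\|v\|_w=\max_{A\ne\emptyset,\mathcal X}\frac{|v(A)|}{c_w(A)}.$$

Since $-c_w$ is 2-monotone, the extreme points of the unit ball are the vectors
$$v^\sigma=\sum_{x\text{ before }y\text{ in }\sigma}w_{xy}(e_y-e_x),$$
where $\sigma$ is an ordering of $\mathcal X$. They satisfy $v^\sigma(A)=-c_w(A)$ on the initial segments of $\sigma$. Thus the speed of $A$ is $c_w(A)$, and the unit ball is
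$$\Big\{\sum_{\{x,y\}}u_{xy}w_{xy}(e_x-e_y)\ :\ |u_{xy}|\le1\Big\}.\tag{1}$$

A *bond* is an event $A\neq\emptyset,\mathcal X$ such that $A$ and $A^c$ both induce connected subgraphs. The set of edges leaving any event is a disjoint union of the sets of edges leaving some bonds, and bonds suffice in the maximum defining $\|v\|_w$.

### 2.1. Properties of the small neighbourhoods

We start with balls that are not truncated by the simplex.

**Proposition 1.** *Let $d$ be induced by a norm with speeds $g$, and let $\delta g(\{x\})\le P_0(\{x\})$ for all $x$. The following are equivalent:*

*(a) $\underline P$ is 3-monotone.*

*(b) $\underline P$ is a belief function.*

*(c) $g=c_w$ for some weights with a connected graph.*

*In that case $m(\{x\})=P_0(\{x\})-\delta g(\{x\})$, $m(\{x,y\})=2\delta w_{xy}$, and all other masses vanish.*

The description of cut functions by vanishing third differences is classical [2, 4]. Here it is the symmetry of the distance that forces these differences to vanish.

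**Example 1.** For a norm invariant under permutations, (c) says that $g(A)$ is proportional to $|A|(n-|A|)$. For the total variation distance $g$ is constant on non-trivial events, so this happens only for $n\le3$. For the $L_1$ distance with $n=4$, the speeds of events of sizes $1,2,3$ are $\frac3{24},\frac4{24},\frac3{24}$ by [9, Thm. 11]. This is the cut function of a complete graph, which explains the complete monotonicity on events found in [9, Prop. 13]. ♦

The same structure appears at every point of a length distance.

**Proposition 2.** *Let $d$ be a 3-monotone length distance. For each $P\in\mathbb P^*$, $\|\cdot\|_P$ is the graph norm with weights*
$$w_{xy}(P)=\tfrac12\big(g_P(\{x\})+g_P(\{y\})-g_P(\{x,y\})\big).\tag{2}$$

### 2.2. Behaviour at the boundary

Most graphs fail as soon as a ball crosses the boundary of the simplex.

**Example 2.** Let $\mathcal X=\{z\}\cup Y$ with $|Y|=3$, and take all weights equal to 1. Let $P_0$ give mass $0.1$ to $z$ and $0.3$ to each other element, and let $\delta=0.04$. For $S\subseteq Y$ we obtain:

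| Size of $S$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $P_0(S\cup\{z\})-\delta c_w(S\cup\{z\})$ | $-0.02$ | $0.24$ | $0.58$ | $1$ |
| $\underline P(S\cup\{z\})$ | $0$ | $0.24$ | $0.58$ | $1$ |

Hence $\Delta_Y\underline P(\{z\})=1-1.74+0.72=-0.02$, and $\underline P$ is not 3-monotone. ♦

Let $\Phi_z$ be the set of $P\in\mathbb P$ whose only null element is $z$. The example extends as follows.

**Proposition 3.** *Let $d$ be a 3-monotone length distance whose weights extend continuously to a neighbourhood in $\mathbb P$ of a point $P^*\in\Phi_z$. Then $w_{zy}(P^*)>0$ for at most two elements $y$.*

## 3. Distortion models based on a norm

The connected graphs with all degrees at most two are the paths and the cycles. Their graph norms give the following distances.

**Definition 2.** *Enumerate $\mathcal X=\{x_1,\dots,x_n\}$, let $F_P(x_i)=P(\{x_1,\dots,x_i\})$, and let the $w_i$ be positive. The* weighted Kolmogorov distance *and, for $n\ge3$, the* weighted Kuiper distance *are*
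$$\max_{1\le i<n}\frac{|F_P(x_i)-F_Q(x_i)|}{w_i}\qquad\text{and}\qquad\max_{1\le i<j\le n}\frac{|(P-Q)(\{x_{i+1},\dots,x_j\})|}{w_i+w_j}.$$

In both cases $w_i$ is the weight of the edge $\{x_i,x_{i+1}\}$, with $x_{n+1}=x_1$.

### 3.1. Properties of the Kuiper model

The choice $w_i=\frac12$ gives the distance $d_{Ku}$ of Kuiper [6], the largest discrepancy between $P$ and $Q$ on an arc of the cycle. The next result is a periodic version of the representation of p-boxes by random sets [3, 5].

**Proposition 4.** *Weighted Kolmogorov and Kuiper distances are completely monotone. The focal sets of every ball are arcs.*

Since $d_K\le d_{Ku}\le d_{TV}$, the Kuiper ball lies between the total variation ball and the Kolmogorov ball. For $\delta<\min_xP_0(\{x\})$ and $A\neq\emptyset,\mathcal X$, its lower probability is
$$\underline P(A)=P_0(A)-\delta\,r(A),$$
where $r(A)$ is the number of maximal arcs of $A$. In betting terms, a tax $\delta$ is paid for each arc of the event. The ball then has $2^n-2$ extreme points, one for each acyclic orientation of the cycle [11].

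### 3.2. Characterisation of the completely monotone norms

**Theorem 5.** *Let $n\ge2$ and let $d$ be induced by a norm on $V$. The following are equivalent:*

*(a) $d$ is 3-monotone.*

*(b) $d$ is completely monotone.*

*(c) For some enumeration of $\mathcal X$, $d$ is a weighted Kolmogorov or a weighted Kuiper distance.*

No structure on $\mathcal X$ is assumed in (a) or (b). The linear or cyclic order is a consequence of 3-monotonicity, and Equation (2) recovers it from the distance.

## 4. Distortion models based on a length distance

### 4.1. Properties of two models with variable weights

When the norm depends on $P$, the weights of a path need not be constant.

**Definition 3.** *Let $\gamma_1,\dots,\gamma_{n-1}$ be positive real-analytic functions on $(0,1)$. The* Kolmogorov distance with variable weights *is the length distance of the norms*
$$\|v\|_P=\max_{1\le i<n}\frac{|v(\{x_1,\dots,x_i\})|}{\gamma_i(F_P(x_i))}.$$

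**Proposition 6.** *Every ball of this distance is the intersection of $\mathbb P^*$ with the credal set of a p-box. Hence the distance is completely monotone.*

Variable weights can also escape Proposition 3 by vanishing at the boundary. Consider the *log-odds distance*
$$d_{LO}(P,Q)=\max_{A\ne\emptyset,\mathcal X}\left|\log\frac{P(A)\,Q(A^c)}{P(A^c)\,Q(A)}\right|.$$

**Proposition 7.** *$d_{LO}$ is the length distance of the graph norms with $w_{xy}(P)=p_xp_y$. It is completely monotone, and with $r=e^{-\delta}$ its lower probabilities are*
$$\underline P(A)=\frac{rP_0(A)}{1-(1-r)P_0(A)}.\tag{3}$$

This is the COR model on events with parameter $1-r$, whose complete monotonicity is due to [8, Prop. 17].

### 4.2. Characterisation of the completely monotone length distances

We now show that there are no other examples. First, the faces of a ball can remain flat as the radius grows only if the speed is constant along them.

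**Proposition 8.** *Let $d$ be a 3-monotone length distance, and let $A$ be a bond of the graph of $w(P)$. For $Q$ near $P$, the speed $g_Q(A)$ depends only on $Q(A)$.*

Combined with Proposition 3, this leaves one family of candidates besides paths and cycles.

**Proposition 9.** *Let $n\ge4$ and let $d$ be a 3-monotone analytic length distance. Then $d$ is a Kolmogorov distance with variable weights, or a weighted Kuiper distance, or there are constants $\kappa>0$ and $b_{xy}\ge0$ such that*
$$w_{xy}(P)=\kappa\,p_xp_y+b_{xy}\quad\text{for all }x\ne y.\tag{4}$$

Equation (4) allows hybrids, such as the COR weights added to those of a path. These can pass the test of Proposition 3, but they fail at second order in the radius.

**Proposition 10.** *Let $n\ge4$. If a length distance with the weights (4) is 4-monotone, then $b_{xy}=0$ for all $x\ne y$.*

We arrive at our main result.

**Theorem 11.** *Let $n\ge4$ and let $d$ be an analytic length distance. The following are equivalent:*

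*(a) $d$ is 4-monotone.*

*(b) $d$ is completely monotone.*

*(c) $d$ is a Kolmogorov distance with variable weights or a weighted Kuiper distance, for some enumeration of $\mathcal X$, or $d$ is a positive multiple of $d_{LO}$.*

**Corollary 12.** *Let $n\ge4$ and let $d$ be a completely monotone analytic length distance. The following are equivalent:*

*(a) $d$ is invariant under the permutations of $\mathcal X$.*

*(b) Every ball gives strictly positive lower probability to every singleton.*

*(c) $d$ is a positive multiple of $d_{LO}$.*

## 5. Synthesis and conclusions

Table 1 collects the three families.

| Model | Graph | Weights | Induced by a norm | Structure needed on $\mathcal X$ |
|---|---|---|---|---|
| Kolmogorov | Path | $\gamma_i(F_P(x_i))$ | If the $\gamma_i$ are constant | Linear order |
| Kuiper | Cycle | Constant | Yes | Cyclic order |
| COR on events | Complete | $\kappa p_xp_y$ | No | None |

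TABLE 1. The completely monotone analytic length distances for $n\ge4$.

For $n\ge4$, no norm that is invariant under relabelling is completely monotone. The failure of the total variation and $L_1$ distances in [9] is therefore not specific to them. Among analytic length distances, an analyst who wants belief functions must either order the space, linearly or cyclically, or use the COR model on events.

Some restriction on the distance is needed for a classification of this kind. For any metric on $\mathcal X$, the ball of the $\infty$-Wasserstein distance is the credal set of the belief function that assigns mass $P_0(\{x\})$ to the closed $\delta$-ball around $x$. That distance, however, is not continuous.

We have not classified the variable norms for $n=3$. Nor have we determined whether analyticity can be dropped from Theorem 11. Its necessity proof uses analyticity only in Proposition 9.

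## Appendix A. Proofs

By continuity of the norms, $d$ induces the usual topology on $\mathbb P^*$, and
$$d(R,Q)=(1+o(1))\|Q-R\|_P\quad\text{as }R,Q\to P\in\mathbb P^*.\tag{5}$$
Hence the lower and upper probabilities of $B^\delta_d(R)$ are $R(A)\mp\delta g_P(A)+o(\delta)$ as $R\to P$ and $\delta\to0$. We say that a curve is *admissible* if it is Lipschitz, lies in $\mathbb P^*$ and satisfies $\|\dot R\|_R\le1$ almost everywhere. Such a curve satisfies $|\dot R(A)|\le g_R(A)$.

**Lemma 13.** *Let $g$ be the speeds of a norm. If $\Delta_Sg(A)\le0$ for all disjoint $A,S$ with $|S|\in\{2,3\}$, then $g=c_w$, where $w$ is given by (2) and has a connected graph.*

*Proof.* Since $g(A)=g(A^c)$, for $|S|=3$ we have $\Delta_Sg(A)=-\Delta_Sg((A\cup S)^c)$. Both differences are non-positive, so both vanish. All differences of higher order then vanish too.

The weights (2) are non-negative, and $g$ and $c_w$ have the same Möbius inverse on sets with at least two elements. Thus $g-c_w$ is additive. It has total mass zero and takes equal values on $A$ and $A^c$, so it is zero. The graph is connected because $g(A)>0$ for $A\ne\emptyset,\mathcal X$. □

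*Proof of Proposition 1.* The hypothesis gives $\underline P=P_0-\delta g$, so (a) implies (c) by Lemma 13. Under (c), the masses are those in the statement. They are non-negative, which gives (b). Finally, (b) implies (a). □

*Proof of Proposition 2.* Letting $\delta\to0$ in $\underline P(A)=P(A)-\delta g_P(A)+o(\delta)$, we see that Lemma 13 applies to $g_P$. Thus $g_P=c_w$ with $w=w(P)$, and $\|v\|_w\le\|v\|_P$.

Conversely, let $\|v\|_w<1$. For small $\delta$, the measure $P+\delta v$ belongs to $\mathcal M(\underline P)\cap\mathbb P^*=B^\delta_d(P)$. By (5), $\|v\|_P\le1$. □

*Proof of Proposition 3.* Write $w^*=w(P^*)$ and $c=c_{w^*}$. Suppose that $w^*_{zy}>0$ for all $y$ in a three-element set $Y$, and fix $0<\theta<\min_{y\in Y}w^*_{zy}$. Define
$$P_\varepsilon=P^*+\varepsilon\big(c(\{z\})-\theta\big)(e_z-P^*),\qquad\mu_\varepsilon=P_\varepsilon-\varepsilon c,$$
and let $\underline P_\varepsilon$ be the lower probability of $B^\varepsilon_d(P_\varepsilon)$.

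The speeds tend to $c$ at $P^*$. Hence curves of length $O(\varepsilon)$ starting at $P_\varepsilon$ stay within $O(\varepsilon)$ of $P^*$, and $\underline P_\varepsilon\ge\mu_\varepsilon-o(\varepsilon)$.

Let $\emptyset\ne S\subseteq Y$. Take an ordering $\sigma$ that lists $S$, then $z$, then the remaining elements, and form $v^\sigma$ with the weights $w^*$. The mass of $z$ under $P_\varepsilon+sv^\sigma$ is affine in $s$ and positive at $s=0$. At $s=\varepsilon$ it equals
$$\varepsilon\Big(2\sum_{y\in S}w^*_{zy}-\theta\Big)>0.$$
The other masses are close to those of $P^*$, so the segment $0\le s\le\varepsilon$ lies in $\mathbb P^*$. At any point $R$ of it, (1) gives
$$\|v^\sigma\|_R\le\max\{w^*_{xy}/w_{xy}(R):w^*_{xy}>0\}=1+o(1).$$
It follows that $\underline P_\varepsilon(S\cup\{z\})=\mu_\varepsilon(S\cup\{z\})+o(\varepsilon)$.

On the other hand, $\underline P_\varepsilon(\{z\})\ge0=\mu_\varepsilon(\{z\})+\varepsilon\theta$. The third differences of $\mu_\varepsilon$ vanish, so
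$$\Delta_Y\underline P_\varepsilon(\{z\})\le-\varepsilon\theta+o(\varepsilon).$$
This contradicts 3-monotonicity for small $\varepsilon$. □

*Proof of Proposition 4.* Put $w_n=0$ in the Kolmogorov case, and extend $x_i$ and $w_i$ periodically to $i\in\mathbb Z$. Call $F:\mathbb Z\to\mathbb R$ a *lift* of $Q\in\mathbb P$ if $F(i)-F(i-1)=Q(\{x_i\})$ for all $i$. Fix a lift $F_0$ of $P_0$.

By (1), $Q$ lies in the closed ball if and only if it has a lift with $|F(i)-F_0(i)|\le\delta w_i$ for all $i$. Lifts are non-decreasing, so this condition is equivalent to $L\le F\le U$, where
$$L(i)=\max_{j\le i}\big(F_0(j)-\delta w_j\big),\qquad U(i)=\min_{j\ge i}\big(F_0(j)+\delta w_j\big).$$
The functions $L$ and $U$ are non-decreasing, increase by 1 over each period, and satisfy $L\le F_0\le U$. Therefore
$$I(t)=\{i\in\mathbb Z:L(i-1)<t\le U(i)\}$$
is a non-empty finite interval, and $I(t+1)=I(t)+n$. Let $\Gamma(t)=\{x_i:i\in I(t)\}$, which is an arc. With $\lambda$ the Lebesgue measure, define the belief function
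$$\mathrm{Bel}(A)=\lambda\{t\in(0,1]:\Gamma(t)\subseteq A\}.$$

Suppose that $Q$ has a lift with $L\le F\le U$. The index $i(t)$ determined by $F(i-1)<t\le F(i)$ belongs to $I(t)$. For $t$ uniform on $(0,1]$, the element $x_{i(t)}$ has law $Q$. Hence $Q\in\mathcal M(\mathrm{Bel})$.

Conversely, let $Q$ be the extreme point of $\mathcal M(\mathrm{Bel})$ associated with an ordering $\sigma$. It is the law of the element $\xi(t)$ of $\Gamma(t)$ that comes last in $\sigma$. Let $j(t)$ be the least $j\in I(t)$ with $x_j=\xi(t)$, so that $j(t+1)=j(t)+n$. We have
$$t\le L(i)\ \Longrightarrow\ j(t)\le i\ \Longrightarrow\ t\le U(i).$$
Thus
$$F(i)=\int_{\mathbb R}\big(\mathbf 1_{\{j(t)\le i\}}-\mathbf 1_{\{t\le0\}}\big)\,dt$$
satisfies $L\le F\le U$. By periodicity, $F(i)-F(i-1)=\lambda\{t\in\mathbb R:j(t)=i\}=Q(\{x_i\})$, so $F$ is a lift of $Q$. The closed ball is convex, and therefore equals $\mathcal M(\mathrm{Bel})$. □

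*Proof of Theorem 5.* Assume (a). By Proposition 2, the norm is a graph norm. By Proposition 3, its connected graph has all degrees at most two, so it is a path or a cycle. This is (c). Proposition 4 shows that (c) implies (b), and (b) implies (a). □

*Proof of Proposition 6.* Identify $P\in\mathbb P^*$ with the strictly increasing vector $(F_i)_{i<n}=(F_P(x_i))_{i<n}$. A Lipschitz curve in $\mathbb P^*$ is admissible exactly when $|\dot F_i|\le\gamma_i(F_i)$ almost everywhere for every $i$. The coordinatewise maximum $\vee$ and minimum $\wedge$ preserve both $\mathbb P^*$ and admissibility. Hence
$$d(P\vee P',Q\vee Q')\le\max\{d(P,Q),d(P',Q')\},$$
and likewise for $\wedge$.

In particular, $B=B^\delta_d(P_0)$ is a lattice. It therefore contains sequences $Q_k^-$ and $Q_k^+$ that converge to its coordinatewise infimum $\underline F$ and supremum $\overline F$.

Let $Q\in\mathbb P^*$ satisfy $\underline F\le F_Q\le\overline F$, and put $Q_k=(Q\vee Q_k^-)\wedge Q_k^+$. Since $P_0=(Q\vee P_0)\wedge P_0$, we get $d(P_0,Q_k)\le\delta$. Moreover $Q_k\to Q$, so $Q\in B$.

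Thus $B$ is the intersection of $\mathbb P^*$ with the credal set of $(\underline F,\overline F)$. That set is convex and meets $\mathbb P^*$, so it is the closure of $B$ and has the same lower probability. □

The next lemma is used for Propositions 7 and 10.

**Lemma 14.** *Consider the length distance with weights $p_xp_y+b_{xy}$, where $b_{xy}\ge0$. Given $P_0\in\mathbb P^*$, let $\phi_A$ solve*
$$\dot\phi_A=-\phi_A(1-\phi_A)-c_b(A),\qquad\phi_A(0)=P_0(A),$$
*and let $t>0$ be such that these solutions exist beyond time $t$. For an ordering $\sigma$, let $R^\sigma(s)$ be the signed measure that agrees with $A\mapsto\phi_A(s)$ on the initial segments of $\sigma$. Let $\underline P$ be the lower probability of $B^t_d(P_0)$. Then:*

*(a) $\underline P(A)\ge\phi_A(t)$ for every $A$.*

*(b) If $R^\sigma(s)\in\mathbb P^*$ for $0\le s\le t$, then $R^\sigma$ is admissible on $[0,t]$, and equality holds in (a) for the initial segments of $\sigma$.*

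*Proof.* The speeds are $g_P(A)=P(A)(1-P(A))+c_b(A)$. Part (a) follows by applying the comparison theorem for scalar differential equations to $R(s)(A)$ along admissible curves. In (b), $\dot R^\sigma$ agrees with $-g_{R^\sigma}$ on the initial segments of $\sigma$. It is therefore an extreme point of the unit ball at $R^\sigma$. □

*Proof of Proposition 7.* Take $b=0$ in Lemma 14. Then $\phi_A(\delta)$ is the right-hand side of (3), which equals
$$\sum_{k\ge1}r(1-r)^{k-1}P_0(A)^k.$$
This is the belief function of the set of values seen in a geometric number of independent draws from $P_0$. It is strictly increasing in $P_0(A)$, so each $R^\sigma$ stays in $\mathbb P^*$ and is admissible.

By concavity of $u(1-u)$, convex combinations of admissible curves are admissible. The ball thus contains the convex hull of the points $R^\sigma(\delta)$, which is the credal set of (3). By Lemma 14(a), the two sets coincide. Finally, $Q$ dominates (3) exactly when $d_{LO}(P_0,Q)\le\delta$. □

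*Proof of Proposition 8.* Put $v=\sum_{x\in A,\,y\notin A}w_{xy}(P)(e_x-e_y)$. Then $v(A)=g_P(A)$ and $\|v\|_P=1$.

If $v(B)=g_P(B)$, no edge inside $A$ or inside $A^c$ leaves $B$. Since $A$ is a bond and $v(A^c)<0$, this forces $B\in\{\emptyset,A,\mathcal X\}$. We can therefore fix $\rho\in(0,1)$ with $v(B)<\rho g_P(B)$ for all other events $B$.

Let $R=P-\varepsilon v$, and define
$$\psi_B(t)=\inf\{d(R,Q'):Q'\in\mathbb P^*,\ Q'(B)\ge t\}.$$
The balls centred at $R$ are determined by their upper probabilities, so
$$d(R,Q)=\max_B\psi_B(Q(B)).$$

By (5), we can fix $\varepsilon$ so small that $d(R,P)>\rho\varepsilon$ and that the upper probability of $B_d^{\rho\varepsilon}(R)$ exceeds $P(B)$ for every $B\notin\{\emptyset,A,\mathcal X\}$. These strict inequalities persist when $P$ is replaced by any $Q$ in a convex open neighbourhood $N$ of $P$. Thus only $A$ can attain the maximum, and
$$u(Q):=d(R,Q)=\psi_A(Q(A))\qquad(Q\in N).$$

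The function $u$ is locally Lipschitz, so $\psi_A$ is differentiable almost everywhere on the corresponding interval. Take $Q\in N$ such that $\psi_A'(Q(A))$ exists. The differential of $u$ at $Q$ has dual norm $\psi_A'(Q(A))\,g_Q(A)$.

This dual norm is at most 1, because $u$ is 1-Lipschitz for $d$. It is also at least 1. Indeed, for small $s$ the sphere $\{Q':d(Q,Q')=s\}$ is compact and meets every curve from $R$ to $Q$, so it contains a point with $u(Q')=u(Q)-s$.

Hence $g_Q(A)=1/\psi_A'(Q(A))$ for almost every value of $Q(A)$. By continuity, $g_Q(A)$ depends only on $Q(A)$ throughout $N$. □

*Proof of Proposition 9.* The weights are analytic by (2). Let $G$ be the graph whose edges are the pairs with $w_{xy}\not\equiv0$. It is the graph of $w(P)$ for some $P$, and so it is connected. Write $D_{ab}$ for the derivative in the direction $e_a-e_b$, and $N[x]$ for the set consisting of $x$ and its neighbours in $G$.

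**Step 1: differential identities.** By Proposition 8 and analyticity, for every bond $A$ of $G$ there is a function $\gamma_A$ with
$$g_P(A)=\gamma_A(P(A))\quad\text{on all of }\mathbb P^*.$$

Let $ab$ be an edge, and let $A$ be an event that does not separate $a$ from $b$. Then $g_P(A)$ is a sum of speeds of bonds that do not separate $a$ from $b$. Hence $D_{ab}\,g_P(A)=0$. Now use (2) and the identity
$$2(w_{xa}+w_{xb})=g_P(\{x\})+g_P(\{a,b\})-g_P(\{x,a,b\}).$$
For every edge $ab$ and all distinct $x,y\notin\{a,b\}$ we obtain
$$D_{ab}\,w_{xy}=0,\tag{6}$$
$$D_{ab}\,(w_{xa}+w_{xb})=0.\tag{7}$$

**Step 2: paths and cycles.** Suppose that $G$ is a path. Its weights are the speeds of the bonds $\{x_1,\dots,x_i\}$. They therefore have the form $\gamma_i(F_P(x_i))$, with $\gamma_i$ positive and analytic.

Suppose that $G$ is a cycle. It has no triangle, because $n\ge4$. Equations (6) and (7) then give $D_{ab}w_{xy}=0$ for any two distinct edges $ab$ and $xy$. The directions of the edges other than $xy$ span $V$, so $w_{xy}$ is constant.

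From now on we assume that some vertex has degree at least three.

**Step 3: every vertex $z$ of degree at least three has a neighbour $z'$ such that $w_{zz'}=0$ on $\Phi_z$ and $N[z]\subseteq N[z']$.**

We first extend the speeds analytically across $\Phi_z$. By symmetry it suffices to consider events $A$ containing $z$. If $A$ contains a neighbour $k$ of $z$, then $g_P(A)$ is invariant in the direction $e_z-e_k$, and this provides the extension. Otherwise, let $Y$ consist of three neighbours of $z$. The identity $\Delta_Yg_P(A)=0$ expresses $g_P(A)$ through events of the first kind.

Proposition 3 thus applies at every point of $\Phi_z$. By analyticity, all but at most two of the functions $w_{zy}$ vanish identically on $\Phi_z$. Choose a neighbour $z'$ for which this happens.

Let $k$ be any other neighbour of $z$. Moving the mass of $z$ to $k$ takes any point of $\mathbb P^*$ to $\Phi_z$. Since $w_{zz'}\not\equiv0$, it cannot be invariant under this motion. By (7),
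$$D_{zk}\,w_{kz'}=-D_{zk}\,w_{zz'}\not\equiv0.\tag{8}$$
In particular $kz'$ is an edge, and so $N[z]\subseteq N[z']$.

**Step 4: if $z$ has maximum degree, then $N[z]=N[z']=\mathcal X$.**

The first equality follows from maximality. If $N[z]\ne\mathcal X$, there is an edge $km$ with $k\in N[z]$ and $m\notin N[z]$. Necessarily $k\ne z,z'$.

The vertex $k$ is adjacent to $z$, $z'$ and $m$. Step 3 provides $k'\ne k$ with $z,m\in N[k']$, and this forces $k'\notin\{z,z',m\}$. By (6),
$$D_{zk'}w_{kz'}=D_{k'm}w_{kz'}=0.$$
By (7), $D_{mk}w_{kz'}=-D_{mk}w_{mz'}=0$, because $mz'$ is not an edge. Adding the three equalities gives $D_{zk}w_{kz'}=0$, contrary to (8).

We fix such $z$ and $z'$ for the rest of the proof.

**Step 5: the graph $G-\{z,z'\}$ is connected.**

Suppose that it is not. Then $z$ and $z'$ are the only vertices adjacent to all the others. Step 3, applied to $z'$, must return $z$. Hence $w_{zz'}$ vanishes on both $\Phi_z$ and $\Phi_{z'}$.

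Given $k\ne z,z'$, choose $l$ in another component of $G-\{z,z'\}$. Then $D_{zl}w_{kz'}=0$ by (6), and $D_{z'l}w_{kz'}=-D_{z'l}w_{kl}=0$ by (7). Subtracting gives $D_{zz'}w_{kz'}=0$. By symmetry, $D_{zz'}w_{kz}=0$.

The events $\{z\}$ and $\{z'\}$ are bonds, and so
$$D_{zz'}w_{zz'}=\gamma_{\{z\}}'(p_z)=-\gamma_{\{z'\}}'(p_{z'}).$$
This quantity must be constant. Thus $w_{zz'}$ is affine on every chord in the direction $e_z-e_{z'}$, and it vanishes at both ends. This gives $w_{zz'}\equiv0$, a contradiction.

**Step 6: the form of the weights.** By Steps 4 and 5, $G$ stays connected after the removal of any one or two vertices. By (6), $w_{xy}=W_{xy}(p_x,p_y)$ for every pair $x\ne y$.

For an edge $xx'$ of $G-\{y\}$, Equation (7) reads
$$\partial_1W_{xy}(p_x,p_y)=\partial_1W_{x'y}(p_{x'},p_y).$$
Since $n\ge4$, the three variables vary independently, so both sides depend on $p_y$ alone. As $G-\{y\}$ is connected, $\partial_1W_{xy}=\lambda_y(p_y)$, with the same function $\lambda_y$ for all $x\ne y$.

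Equality of the mixed partial derivatives gives $\lambda_y'(p_y)=\lambda_x'(p_x)$. These derivatives therefore all equal one constant $\kappa$, and
$$w_{xy}=\kappa p_xp_y+a_yp_x+a_xp_y+b_{xy}$$
for some constants $a_x$ and $b_{xy}$.

On $\Phi_x$ we have $w_{xy}=a_xp_y+b_{xy}$. If $a_x\ne0$, all $n-1\ge3$ of these weights would be non-zero at some point of $\Phi_x$, contrary to Proposition 3. Hence $a_x=0$ for every $x$, and $b_{xy}\ge0$. Finally $b_{zz'}=0$ while $w_{zz'}\not\equiv0$, so $\kappa>0$. □

*Proof of Proposition 10.* Rescale $d$ so that $\kappa=1$, and use the notation of Lemma 14. Suppose that $\beta=c_b(\{z\})>0$ for some $z$. Fix a three-element set $Y\subseteq\mathcal X\setminus\{z\}$, a point $P^*\in\Phi_z$, and a number $\rho$ with
$$0<\rho<\beta\min_{y\in Y}P^*(\{y\}).$$

For small $t>0$, take the centre $P_0=P^*+\varepsilon(e_z-P^*)$, where $\varepsilon$ is chosen so that $\phi_{\{z\}}(t)=-\rho t^2$. Solving the differential equation backwards gives $\varepsilon=\beta t+O(t^2)>0$. Uniformly in the centre, Taylor's formula yields
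$$\phi_A(t)=P_0(A)-t\,g_{P_0}(A)+\tfrac{t^2}{2}h_{P_0}(A)+O(t^3),\qquad h_P(A)=g_P(A)\big(1-2P(A)\big).\tag{9}$$

Let $\emptyset\ne S\subseteq Y$ and put $\eta=\phi_{S\cup\{z\}}-\phi_S$. By (9),
$$\eta(t)=-\rho t^2+2t\sum_{y\in S}w_{zy}(P_0)+\tfrac{t^2}{2}\big[h_{P^*}(S\cup\{z\})-h_{P^*}(S)-h_{P^*}(\{z\})\big]+O(t^3).$$

If $b_{zy}>0$ for some $y\in S$, this is positive for small $t$. Otherwise, the sum equals $\varepsilon P_0(S)=\beta tP^*(S)+O(t^2)$. Moreover $g_{P^*}(S\cup\{z\})=g_{P^*}(S)+\beta$, so the bracket equals $-2\beta P^*(S)$. In this case
$$\eta(t)=\big(\beta P^*(S)-\rho\big)t^2+O(t^3),$$
which is again positive for small $t$.

We also have $\eta(0)=\varepsilon>0$, and
$$\dot\eta+\big(1-\phi_{S\cup\{z\}}-\phi_S\big)\eta=c_b(S)-c_b(S\cup\{z\}).$$
The right-hand side is constant, so the product of $\eta$ with a positive integrating factor is monotone. Hence $\eta>0$ on $[0,t]$.

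Take an ordering $\sigma$ that lists $S$, then $z$, then the remaining elements. The mass of $z$ under $R^\sigma(s)$ is $\eta(s)$, and the other masses are within $O(t)$ of those of $P^*$. Lemma 14(b) applies. Letting $S$ vary, we obtain
$$\underline P(A)=\phi_A(t)\quad\text{for all }A\subseteq Y\cup\{z\},\ A\ne\{z\}.$$
For the remaining event, $\underline P(\{z\})\ge0=\phi_{\{z\}}(t)+\rho t^2$.

The three explicit terms of (9) are polynomials of degree at most three in the indicator vector of $A$. Their fourth differences vanish, and therefore
$$\Delta_{Y\cup\{z\}}\underline P(\emptyset)\le-\rho t^2+O(t^3)<0$$
for small $t$. This contradicts 4-monotonicity. □

*Proof of Theorem 11.* Assume (a). By Propositions 9 and 10, either $d$ belongs to one of the first two families in (c), or its weights are $\kappa p_xp_y$. In the latter case $d=d_{LO}/\kappa$ by Proposition 7. Propositions 4, 6 and 7 show that (c) implies (b), and (b) implies (a). □

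*Proof of Corollary 12.* The multiples of $d_{LO}$ satisfy (a), and they satisfy (b) by (3). It remains to exclude the other two families of Theorem 11.

The distance determines its graph by (5) and (2). Neither a path nor a cycle on $n\ge4$ vertices is invariant under all permutations, so both families fail (a).

In both families, moving the mass of $x_2$ to $x_1$ traces a curve of finite length. In the Kolmogorov case this holds because only $F_P(x_1)$ varies, and it does so within a compact subinterval of $(0,1)$. Hence some ball has $\underline P(\{x_2\})=0$, and (b) fails. □
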